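# Anomalous second-order terms for quantum state splitting and channel simulation with a mixed reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a memoryless communication task is expected to deviate from its first-order value by a term of order $\sqrt n$ in the block length $n$. We show that this can fail by a power of $n$ for fully quantum tasks once the reference need not purify the source. We consider finite-dimensional i.i.d. sources, free entanglement, and a fixed error in purified distance. For state splitting, the deviation is either $O(\sqrt n\log n)$ or of exact order $n^{3/4}$, with a coefficient given by a semidefinite program. The second case occurs already for two qubits and a one-bit reference. For simulating a channel whose output is divided between sender and receiver, the deviation is either $O(\sqrt n)$ or asymptotic to a negative multiple of $n^\beta(\log n)^\nu$ with $\beta$ and $\nu$ rational. Every rational $\beta\in(\frac12,1)$ occurs. We give the corresponding high-error moderate deviation expansions, and show that the usual low-error scaling holds for all such tasks exactly when the moderate sequence is strictly moderate.

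## I. Overview

Finite block length analyses of memoryless tasks follow a familiar pattern. At fixed error, the cost is $nr+O(\sqrt n)$, where $r$ is the asymptotic rate. At error $e^{-na_n^2}$ or $1-e^{-na_n^2}$, for a moderate sequence $\{a_n\}$, the cost per copy is $r+O(a_n)$. Ramakrishnan, Tomamichel and Berta [1] proved moderate deviation expansions of this form for state splitting, source coding, channel simulation and entanglement-assisted channel coding. Fixed-error expansions are known for source coding [2], and more recently for entanglement-assisted coding and simulation [3, 4].

In these works the protocol must preserve correlations with every reference, or equivalently with a purifying one. Often only a given, mixed reference matters, for example the label of a state drawn from an ensemble. The first-order theory of this setting is due to Koashi and Imoto [5] and Khanian and Winter [6] for source coding, and to Khanian and Leung [7] for channel simulation. A rate-distortion theory was developed in [8], and Kuroiwa [9] proved the exponential strong converse for source coding. We ask how fast the rate is approached, and find that the familiar pattern breaks down.

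For an example, let the reference be a uniform bit $m$, unknown to Alice, and let $|\varphi_0\rangle=|0\rangle$, $|\varphi_1\rangle=|+\rangle$ and $V=\mathrm{diag}(1,i)$. Alice holds a fair coin $j$ and a qubit in the state $V^j|\varphi_m\rangle$. She must keep the coin and transfer the qubit to Bob. Proposition V.3 shows that, with free entanglement, doing so for $n$ copies at any fixed purified distance $\varepsilon\in(0,1)$ costs
$$
nr-\kappa\Big(\ln\frac1{1-\varepsilon^2}\Big)^{1/4}n^{3/4}+O(\sqrt n\log n),\qquad r\approx0.413,\quad\kappa\approx0.49\ \text{(in qubits)}. \tag{1}
$$
The mechanism is as follows. Phases $e^{\pm iy}$ that depend on $m$ and $j$ are invisible in the target state, but they lower the communication rate by order $y$. Alice can imprint them without knowing $m$, at a purified distance of order $y^2$ per copy. A fixed block error allows $y^2\approx n^{-1/2}$.

Our results hold for all finite-dimensional sources, with free entanglement.

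- For state splitting, $n^{3/4}$ is the largest possible order. Its coefficient is a semidefinite program, and when the coefficient vanishes the deviation is $O(\sqrt n\log n)$ (Theorem V.1).
- For channel simulation in the setting of [7], every second-order term that is not $O(\sqrt n)$ has the form $-c\,(\ln\frac1{1-\varepsilon^2})^{1-\beta}n^\beta(\log n)^\nu$ with rational $\beta$ and $\nu$ (Theorem IV.1).
- Every rational $\beta\in(\frac12,1)$ occurs (Theorem IV.2), whereas $\beta>\frac12$ is impossible for classical sources with classical outputs.
- The strictly moderate sequences introduced in [1] are exactly those for which the low-error cost is $r+O(a_n)$ for every task (Corollary IV.4).

Fractional powers below $\sqrt n$ appear in [4]. To our knowledge, powers above $\sqrt n$ have not been found before for such tasks. We do not determine the coefficient when the deviation is $O(\sqrt n)$.

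The first technical ingredient is a reduction of the $n$-copy problem to a perturbed single-copy maximum entropy problem (Theorem III.2). Its converse uses the multiplicativity of completely bounded norms [10], as Gupta and Wilde did for channel coding [11]. The second is the sensitivity of degenerate semidefinite constraints. Hölder error bounds, and chains of quadratic constraints that attain them, are known from Sturm's work [12], and square-root expansions of optimal values from [13]. Rationality of the exponents comes from o-minimal geometry [14, 15].

Section II fixes notation and Section III proves the reduction. Section IV classifies the second-order terms, Section V treats state splitting, and Section VI lists open problems. Results quoted from the literature are stated in the Appendix.

## II. Notation

### A. Mathematics

From now on logarithms are natural, so costs are divided by $\log2$ to obtain qubits. The letters $C,c$ denote positive constants that depend only on the task and may change between lines. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. A positive sequence $\{a_n\}$ is *moderate* if $a_n\to0$ and $na_n^2\to\infty$, and *strictly moderate* if also $na_n^2/\log n\to\infty$.

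### B. Quantum states and distance measures

Registers are finite-dimensional, and $\mathcal S(A)$ is the set of states on $A$. Subscripts denote marginals, identity factors are omitted, and inverses and logarithms are taken on the support. For a projector $\Pi$ we set $\Pi^\perp=I-\Pi$.

The fidelity is $F(\tau,\sigma)=\|\sqrt\tau\sqrt\sigma\|_1$ and the purified distance is $P=\sqrt{1-F^2}$. Alberti's formula [16] reads
$$
F(\tau,\sigma)^2=\inf\{\operatorname{Tr}G\tau:\ G\succ0,\ \operatorname{Tr}G^{-1}\sigma\le1\}. \tag{2}
$$
In particular, $P(\tau,\sigma)^2$ is convex in $\tau$. The weight of $\tau$ on the kernel of $\sigma$ is at most $P(\tau,\sigma)^2$.

### C. Entropic quantities

We write $S(\tau)=-\operatorname{Tr}\tau\log\tau$ for any $\tau\succeq0$, $h$ for the binary entropy, and $I(A:B)$ for the mutual information. For $\alpha>1$ and $\theta=1-1/\alpha$, the sandwiched Rényi relative entropy is
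$$
\widetilde D_\alpha(\chi\|\zeta)=\tfrac1\theta\log\|\zeta^{-\theta/2}\chi\,\zeta^{-\theta/2}\|_\alpha .
$$
It satisfies $D\le\widetilde D_\alpha\le D_{\max}$.

## III. Channel simulation with a mixed reference

### A. Task

**Definition III.1 (Simulation on a source).** A *task* consists of a source $\rho_{XR}$ and a target $\sigma_{ABR}=\mathcal N_{X\to AB}(\rho_{XR})$ for some channel $\mathcal N$. A protocol for $n$ copies consists of:

1. a resource state on registers $KK'$,
2. an encoding channel $X^nK\to A^nQ$,
3. a decoding channel $QK'\to B^n$.

Its cost is $q=\log|Q|$. Its error is the purified distance between $\sigma^{\otimes n}$ and its output on $\rho^{\otimes n}$. The least cost at error at most $\varepsilon$ is denoted by $q^\star_\varepsilon(n)$.

State splitting is the case $X=AB$ and $\sigma=\rho$. For pure $\rho_{ABR}$ it is the task studied in [1].

We restrict $X$ to the support of $\rho_X$ and fix a purification $\psi_{XZ}$ of $\rho_X$ with $Z\cong X$, so that $\psi_Z\succ0$. There is a channel $\mathcal R_{Z\to R}$ with $\mathcal R(\psi)=\rho$. The states $\mathcal M(\psi)$, for channels $\mathcal M_{X\to AB}$, form the set
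$$
\mathcal C=\{\omega\in\mathcal S(ABZ):\omega_Z=\psi_Z\}.
$$
Define
$$
\mathcal C_\delta=\{\omega\in\mathcal C:P(\mathcal R(\omega),\sigma)\le\delta\},\qquad s(\delta)=\max_{\omega\in\mathcal C_\delta}S(\omega_{BZ}),
$$
$$
r=\tfrac12\min_{\omega\in\mathcal C_0}I(Z:B)_\omega=\tfrac12\big(S(\rho_X)+S(\sigma_B)-s(0)\big),\qquad g(\delta)=\tfrac12\big(s(\delta)-s(0)\big).
$$
The sets $\mathcal C_\delta$ are compact and convex. The *gain* $g$ is bounded, nondecreasing and tends to $0$ as $\delta\to0$. The function $u\mapsto g(\sqrt u)$ is concave.

### B. Single-copy reduction

**Theorem III.2 (Single-copy reduction).** For every task there is a constant $C$ with the following property. For $n\in\mathbb N$, $\varepsilon\in(0,1)$, $t\in(0,1]$ and $\delta=\big(\frac1n\log\frac1{1-\varepsilon^2}\big)^{1/2}$,
$$
r-g(\delta)-C\delta\ \le\ \frac1nq^\star_\varepsilon(n)\ \le\ r-(1-t)g(\delta)+C\sqrt{\frac1n\log\frac4{t\varepsilon(1-\varepsilon^2)}}. \tag{3}
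$$

This recovers the first-order rate of [7] and gives its exponential strong converse. We prepare the proof with two lemmas.

### C. Technical tools

**Lemma III.3.** If $u,v$ are vectors of norm at most $2$ on $YY'$, then the entropies of their marginals on $Y$ differ by at most $C\|u-v\|$, where $C$ depends only on $|Y|$. In particular, $|S(\tau)-S(\tau')|=O(P(\tau,\tau'))$ for states $\tau,\tau'$.

**Proof.** The ordered Schmidt coefficients differ by at most $\|u-v\|$, and $x\mapsto x^2\log x^2$ is Lipschitz on $[0,2]$. The second claim follows from Uhlmann's theorem. ∎

For a full-rank state $\xi$ on $Z$ and $\omega\succeq0$, let
$$
f_\xi(\omega)=S(\omega_B)-S(\omega_{BZ})-\operatorname{Tr}\omega_Z\log\xi .
$$
This function is continuous, convex and homogeneous of degree one. On states it equals $\min_{\tau\in\mathcal S(B)}D(\omega_{BZ}\|\tau\otimes\xi)$.

**Lemma III.4 (Tensorization).** Let $\theta\in(0,1)$, $b\in\mathbb R$ and $H\succeq0$ satisfy
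$$
\operatorname{Tr}H\omega\le1+b+\theta f_\xi(\omega)\qquad\text{for all }\omega\in\mathcal S(ABZ).
$$
Let $\phi$ be a state on $(ABZ)^n$ with $\phi_{B^nZ^n}\preceq e^\lambda\tau_{B^n}\otimes\xi^{\otimes n}$ for some state $\tau_{B^n}$. Then $\operatorname{Tr}H^{\otimes n}\phi\le e^{nb+\theta\lambda}$.

**Proof.** On $\mathcal S(BZ)$, the concave function $\chi\mapsto\max\{\operatorname{Tr}H\omega:\omega_{BZ}=\chi\}$ lies below the convex function $1+b+\theta f_\xi$. Some affine function $\operatorname{Tr}H'\chi$ therefore lies between them. Then $0\preceq H\preceq I_A\otimes H'$, so we may assume that $A$ is trivial.

Let $\alpha=1/(1-\theta)$ and $\zeta=\tau\otimes\xi$ for a full-rank $\tau\in\mathcal S(B)$. For $W\succeq0$ with $\|W\|_\alpha=1$, write $\zeta^{\theta/2}W\zeta^{\theta/2}=z\chi$ with $\chi$ a state. Then $\theta f_\xi(\chi)\le\theta\widetilde D_\alpha(\chi\|\zeta)=-\log z$, and hence
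$$
\operatorname{Tr}\big(\zeta^{\theta/2}H\zeta^{\theta/2}W\big)=z\operatorname{Tr}H\chi\le z\,e^{b+\theta f_\xi(\chi)}\le e^b .
$$
Thus $\|\zeta^{\theta/2}H\zeta^{\theta/2}\|_{1/\theta}\le e^b$, and by continuity this holds for all $\tau$.

Lemma A.1, applied to $\xi^{\theta/2}H\xi^{\theta/2}$, gives $\|\zeta_n^{\theta/2}H^{\otimes n}\zeta_n^{\theta/2}\|_{1/\theta}\le e^{nb}$ for $\zeta_n=\tau_{B^n}\otimes\xi^{\otimes n}$. By Hölder's inequality,
$$
\operatorname{Tr}H^{\otimes n}\phi\le e^{nb+\theta\widetilde D_\alpha(\phi\|\zeta_n)}\le e^{nb+\theta\lambda}.\qquad∎
$$

### D. Proof of Theorem III.2

**Achievability.** Put $\eta=t\varepsilon(1-\varepsilon^2)/2$. If $\log(2/\eta)>n$, sending all of $B^n$ proves the bound for large $C$. Otherwise $\delta^2\le\frac1n\log(2/\eta)\le1$.

Let $\delta_1^2=1-e^{-(1-t)\delta^2}$, and let $\omega=\mathcal M(\psi)$ attain $s(\delta_1)$. Concavity gives $g(\delta_1)\ge(1-t-\delta^2)g(\delta)$. By Lemma III.3,
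$$
\tfrac12I(Z:B)_\omega\le r-(1-t)g(\delta)+O(\delta).
$$
Alice applies a Stinespring isometry of $\mathcal M$ to each copy and transfers $B^n$ by state splitting with error $\eta$. By Lemma A.2, the cost obeys (3).

The distance $\varepsilon_1$ between $\mathcal R(\omega)^{\otimes n}$ and $\sigma^{\otimes n}$ satisfies
$$
\varepsilon^2-\varepsilon_1^2\ge(1-\varepsilon^2)(e^{tn\delta^2}-1)\ge t\varepsilon^2(1-\varepsilon^2).
$$
The total error is therefore at most $\varepsilon_1+\eta\le\varepsilon$.

**Converse.** Enlarging $C$, we may assume that $\delta$ is smaller than a constant depending on the task. Write $f=f_{\psi_Z}$ and $p(\omega)=P(\mathcal R(\omega),\sigma)^2$. The function
$$
m(u)=\min\{f(\omega):\omega\in\mathcal C,\ p(\omega)\le u\}
$$
is convex and nonincreasing. Lemma III.3 gives $m(\delta^2)=2r-2g(\delta)+O(\delta)$.

*Step 1: a multiplier for the error.* Let $-\mu$ be a subgradient of $m$ at $\delta^2$, and put $\theta=\min\{\delta,1/\mu\}$. The function $u+\theta m(u)$ is nondecreasing for $u\ge\delta^2$. Hence $v=\min_{\mathcal C}(p+\theta f)$ is attained at some $\omega_*\in\mathcal C_\delta$, and $0\le v=O(\delta)$. Moreover,
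$$
v\ge\delta^2+\theta m(\delta^2)-\theta\delta. \tag{4}
$$
Indeed, if $\theta=1/\mu$, then $\delta^2$ minimizes $u+\theta m(u)$. If $\theta=\delta$, then (4) says $v\ge\theta m(\delta^2)$, which holds because $\omega_*\in\mathcal C_\delta$.

*Step 2: a multiplier for the marginal.* The function
$$
U(\xi)=\min\{p(\omega)+\theta f(\omega):\omega\in\mathcal S(ABZ),\ \omega_Z=\xi\}
$$
is convex on $\mathcal S(Z)$, and $\psi_Z$ is an interior point. So there is a Hermitian $T$ with $\operatorname{Tr}T\psi_Z=0$ and $U(\xi)\ge v-\operatorname{Tr}T\xi$ for all $\xi$.

For small $x=\|\xi-\psi_Z\|$, conjugate $\omega_*$ by $\xi^{1/2}\psi_Z^{-1/2}=I+O(x)$. The result has marginal $\xi$, and both $\sqrt p$ and $f$ change by $O(x)$. Since $\sqrt{p(\omega_*)}\le\delta$ and $\theta\le\delta$, this gives $U(\xi)\le v+O(\delta x+x^2)$. Letting $x\to0$ in every direction shows $T=O(\delta)$.

Set $Y=I+T/(1-v)$. Then $Y=I+O(\delta)$, $\operatorname{Tr}Y\psi_Z=1$, and all states $\omega$ satisfy
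$$
F(\mathcal R(\omega),\sigma)^2\le(1-v)\operatorname{Tr}Y\omega_Z+\theta f(\omega).
$$

*Step 3: a single test.* Insert (2) on the left. The set of admissible $G$ is convex, and the set of states is compact and convex. By Sion's minimax theorem, there is one admissible $G$ such that
$$
\operatorname{Tr}G\,\mathcal R(\omega)\le(1-v)\operatorname{Tr}Y\omega_Z+\theta f(\omega)+\theta\delta\operatorname{Tr}\omega
$$
for all states $\omega$. By homogeneity, this holds for all $\omega\succeq0$.

Put $\xi=Y^{1/2}\psi_ZY^{1/2}$ and $H=Y^{-1/2}\mathcal R^\dagger(G)Y^{-1/2}$. Apply the last inequality to $Y^{-1/2}\omega Y^{-1/2}$ for a state $\omega$. Lemma III.3 and $\log\xi=\log\psi_Z+O(\delta)$ give
$$
\operatorname{Tr}H\omega\le1-v+C\theta\delta+\theta f_\xi(\omega). \tag{5}
$$

*Step 4: the protocol.* Let $\phi$ be the output on $\psi^{\otimes n}$ of a protocol with cost $q$ and error at most $\varepsilon$. Then $\phi_{Z^n}=\psi_Z^{\otimes n}$. Before decoding, the state $\chi$ of $QK'Z^n$ satisfies $\chi\preceq|Q|\,I_Q\otimes\chi_{K'}\otimes\psi_Z^{\otimes n}$. Hence $\phi_{B^nZ^n}\preceq e^{2q}\tau\otimes\psi_Z^{\otimes n}$ for some state $\tau$.

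It follows that $\phi'=(Y^{1/2})^{\otimes n}\phi\,(Y^{1/2})^{\otimes n}$ is a normalized state with $\phi'_{B^nZ^n}\preceq e^{2q}\tau\otimes\xi^{\otimes n}$. By (2), (5) and Lemma III.4,
$$
e^{-n\delta^2}\le\operatorname{Tr}G^{\otimes n}\mathcal R^{\otimes n}(\phi)=\operatorname{Tr}H^{\otimes n}\phi'\le e^{-nv+Cn\theta\delta+2\theta q}.
$$
Taking logarithms, inserting (4) and dividing by $n\theta$ yields $2q/n\ge m(\delta^2)-O(\delta)$. ∎

## IV. Second-order and moderate deviation expansions

### A. Main results

**Theorem IV.1 (Form of the expansion).** Let $\varepsilon\in(0,1)$ be fixed, and let $\varepsilon_n=1-e^{-na_n^2}$ for a moderate sequence $\{a_n\}$. Every task falls into one of two cases. The case and the constants $c,\beta,\nu$ depend only on the task.

1. $q^\star_\varepsilon(n)=nr+O(\sqrt n)$ and $\frac1nq^\star_{\varepsilon_n}(n)=r+O(a_n)$.
2. There are $c>0$ and rational numbers $\beta\in[\frac12,1)$ and $\nu\ge0$, with $(\beta,\nu)\ne(\frac12,0)$, such that
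$$
q^\star_\varepsilon(n)=nr-(c+o(1))\Big(\log\frac1{1-\varepsilon^2}\Big)^{1-\beta}n^\beta(\log n)^\nu,
$$
$$
\frac1nq^\star_{\varepsilon_n}(n)=r-(c+o(1))\,a_n^{2-2\beta}\big(\log a_n^{-2}\big)^\nu .
$$

**Theorem IV.2 (All rational exponents occur).** For every rational $\beta\in(\frac12,1)$, some task falls into case 2 with this $\beta$ and $\nu=0$. One can take $R$ classical and $A$, $B$ classical bits.

**Remark IV.3.** Exponents $\beta>\frac12$ need quantum registers. Suppose that $\rho$ is classical on $X$ and $\sigma$ is classical on $A$ and $B$. Dephasing $Z$, $A$ and $B$ preserves $\mathcal C_\delta$ and does not decrease $S(\omega_{BZ})$. The dephased elements of $\mathcal C$ form a polytope, so Hoffman's error bound [17] and Fannes' inequality give $g(\delta)=O(\delta\log\frac1\delta)$.

The exponents are the same for the trace distance. By the Fuchs–van de Graaf inequalities, the cost at trace distance $\varepsilon$ lies between $q^\star_{\sqrt{2\varepsilon-\varepsilon^2}}(n)$ and $q^\star_\varepsilon(n)$.

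### B. Proof of Theorem IV.1

We first isolate the singular part of the entropy. Let $\omega_0$ attain $s(0)$, and let $\Theta$ project onto the kernel of $(\omega_0)_{BZ}$. Take a small closed ball $\mathcal U$ around $\omega_0$. Near $\mathcal U$, the eigenvalues of $\omega_{BZ}$ form two separated groups: $\operatorname{Tr}\Theta$ small ones, and large ones bounded away from zero. Define
$$
w(\omega)=\sum_{\text{small}}x_i,\qquad\Psi(\omega)=-\sum_{\text{large}}x_i\log x_i-s(0),
$$
where $x_i$ are these eigenvalues. Both functions are real analytic near $\mathcal U$ by the holomorphic functional calculus, and both vanish at $\omega_0$. For states in $\mathcal U$ we have $0\le w\le\operatorname{Tr}\Theta\omega$ and, with $d=|BZ|$,
$$
\Psi+w\log\frac1w\le S(\omega_{BZ})-s(0)\le\Psi+w\log\frac dw. \tag{6}
$$

Every $\omega\in\mathcal C_0$ has $\operatorname{Tr}\Theta\omega=0$. Otherwise, mixing a little of it into $\omega_0$ would increase the entropy. The semialgebraic function $\delta\mapsto\max_{\mathcal C_\delta}\operatorname{Tr}\Theta\omega$ therefore tends to zero, and it is at most $\delta^\eta$ for some $\eta\in(0,1)$ and all small $\delta$. On $\mathcal C_\delta\cap\mathcal U$ we obtain
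$$
w\log\frac1w\ge\eta\,w\log\frac1\delta,\qquad w\log\frac dw\le w\log\frac1\delta+d\delta .
$$

Restricting the maximization in $s(\delta)$ to $\mathcal U$ changes $g$ by at most a constant factor. To see this, mix a maximizer with a fixed proportion of $\omega_0$ and use concavity. Consequently, the function
$$
\mathcal V(\delta,\lambda)=\delta+\max_{\omega\in\mathcal C_\delta\cap\,\mathcal U}\big(\Psi(\omega)+\lambda w(\omega)\big)\ \ge\ \delta
$$
satisfies, for small $\delta$,
$$
c\,\mathcal V\big(\delta,\eta\log\tfrac1\delta\big)\le g(\delta)+\delta\le C\,\mathcal V\big(\delta,\log\tfrac1\delta\big). \tag{7}
$$

The function $\mathcal V$ is definable in $\mathbb R_{\rm an}$ and nondecreasing in $\lambda$. By Lemma A.3, for each $\lambda$ we have $\mathcal V(\delta,\lambda)\sim c(\lambda)\delta^{\gamma(\lambda)}$ as $\delta\to0$, where $\gamma(\lambda)$ takes finitely many rational values. By monotonicity, $\gamma(\lambda)$ equals a constant $\gamma\le1$ for large $\lambda$. In that range $c(\lambda)$ is definable and nondecreasing, so $c(\lambda)\asymp\lambda^\nu$ with rational $\nu\ge0$.

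Let $\delta_0(\lambda)$ be the largest number in $(0,1]$ below which $\mathcal V(\delta,\lambda)/(c(\lambda)\delta^\gamma)$ stays in $[\frac12,2]$. This function is also definable, so $\delta_0(\lambda)\ge\lambda^{-N}$ for some $N$ and all large $\lambda$. The approximation thus applies to both values of $\lambda$ in (7), and
$$
g(\delta)+\delta\asymp\delta^\gamma(\log\delta^{-2})^\nu .
$$
The left side tends to zero, so $\gamma>0$. The ratio of the two sides is definable in $\mathbb R_{\exp}$. By Lemma A.3 it is eventually monotone, and so it converges to some $c>0$.

If $(\gamma,\nu)=(1,0)$, then $g(\delta)=O(\delta)$. Otherwise $g(\delta)\sim c\,\delta^\gamma(\log\delta^{-2})^\nu$ and $g(\delta)/\delta\to\infty$.

In both error regimes of the theorem, the last term of (3) is $O(\delta)$ for each fixed $t$. For the error $\varepsilon_n$ we have $\delta\sim a_n$. Letting $n\to\infty$ and then $t\to0$ in case 2, or taking $t=1$ in case 1, proves the theorem with $\beta=1-\gamma/2$. ∎

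### C. Proof of Theorem IV.2

Write $\beta=k/(k+l)$ with integers $1\le l<k$. Put $u=l/k$ and $\gamma=2u/(1+u)=2-2\beta$. By the preceding proof, it suffices to construct a task with $g(\delta)\asymp\delta^\gamma$.

*The task.* For $x=(x_0,\dots,x_{k-1})\in\mathbb R^k$, with the convention $x_k=0$, define
$$
J(x)=\bigoplus_{j=1}^{k-1}\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix},\qquad T(x)=J(x)\oplus J(x)\oplus(-2J(x))\oplus(x_l)\oplus(-x_l).
$$
The matrices $T(x)$ form a space $\mathbb T$ of traceless Hermitian operators on $X=\mathbb C^d$, where $d=6k-4$. With respect to the same five summands, let
$$
M_{00}=0\oplus\tfrac12I\oplus\tfrac12I\oplus\tfrac18\oplus\tfrac14,\qquad M_{10}=\tfrac12I\oplus0\oplus0\oplus\tfrac18\oplus\tfrac14 .
$$
Put $M=M_{00}+M_{10}$ and $M_{01}=M_{11}=(I-M)/2$. The channel $\mathcal N$ measures the POVM $\{M_{ab}\}$ and writes $a$ into $A$ and $b$ into $B$.

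Let $\{E_i\}$ be a basis of the traceless Hermitian operators orthogonal to $\mathbb T$, scaled so that $I/d\pm E_i\succ0$. The source is the uniform ensemble of the states $I/d\pm E_i$, with the label stored in $R$. Thus $\rho_X=I/d$.

Dephasing $A$ and $B$ preserves $\mathcal C_\delta$ and does not decrease $S(\omega_{BZ})$. We may therefore restrict to channels given by POVMs $\{M'_{ab}\}$. For these, with $M'=M'_{00}+M'_{10}$,
$$
S(\omega_{BZ})=\log d+\tfrac1d\operatorname{Tr}h(M'),\qquad P(\mathcal R(\omega),\sigma)\asymp\max_{a,b}\operatorname{dist}(M'_{ab}-M_{ab},\mathbb T).
$$
The second relation holds because $\sigma$ is a distribution of full support and the source states span $\mathbb T^\perp$.

*Upper bound.* Let $\omega\in\mathcal C_\delta$. Then $M'_{10}=M_{10}+T(y)+O(\delta)$ for some $y$. Positivity on the second and third summands forces $y=O(\delta)$.

Likewise, $M'_{00}=M_{00}+T(x)+O(\delta)$, and positivity on the first summand gives $J(x)+C\delta I\succeq0$. The numbers $z_j=|x_j|+C\delta$ then satisfy $z_j\le2\sqrt{z_{j-1}z_{j+1}}$ for $1\le j<k$. So $j\mapsto\log z_j+j^2\log2$ is convex. Since $z_k=C\delta$, we get
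$$
|x_l|=O\big(|x_0|^{1-u}\delta^u+\delta\big).
$$
We have $M'=M+T(x)+O(\delta)$, together with $h'(\frac12)=0$, $h'(\frac14)=\log3$ and $h''\le-4$. Klein's inequality gives
$$
\operatorname{Tr}h(M')-\operatorname{Tr}h(M)\le x_l\log3-cx_0^2+O(\delta)\le C|x_0|^{1-u}\delta^u-cx_0^2+O(\delta)=O(\delta^\gamma),
$$
where the last step maximizes over $x_0$. Hence $\{M_{ab}\}$ attains $s(0)$, and $g(\delta)=O(\delta^\gamma)$.

*Lower bound.* For a small constant $\eta>0$, take $x_0=\eta\,\delta^{\gamma/2}$ and $x_j=x_0^{1-j/k}\delta^{j/k}$ for $j<k$. If $x_k$ is replaced by $\delta$, every block of $J(x)$ is positive of rank one. Thus $J(x)+\delta I\succeq0$.

Add $T(x)+\delta I$ to $M_{00}$ and subtract it from $M_{01}$. For small $\delta$ this gives a POVM with error $O(\delta)$. A Taylor expansion shows that
$$
\operatorname{Tr}h(M')-\operatorname{Tr}h(M)\ge\big(\eta^{1-u}\log3-C\eta^2\big)\delta^\gamma-O(\delta).
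$$
The bracket is positive for small $\eta$, so $g(\delta)\ge c\,\delta^\gamma$ for small $\delta$. ∎

### D. The low-error regime

In [1], strict moderateness serves to absorb polynomial factors in a proof. With a mixed reference it is an exact threshold.

**Corollary IV.4.** Let $\{a_n\}$ be moderate and $\varepsilon_n=e^{-na_n^2}$. Then $\frac1nq^\star_{\varepsilon_n}(n)=r+O(a_n)$ holds for every task if and only if $\{a_n\}$ is strictly moderate.

**Proof.** Here $\delta\sim\varepsilon_n/\sqrt n$, and the last term of (3) is $O(a_n)$ for $t=\frac12$. If the sequence is strictly moderate, $\delta$ decays faster than every power of $n$. So does $g(\delta)$, since $\gamma>0$ in Section IV B. Then (3) gives the claim.

Otherwise, there is $N$ such that $na_n^2\le N\log n$ along a subsequence, on which $\delta\ge n^{-N-1/2}$. Choose the task of Section IV C with $\gamma<1/(2N+1)$. Then $g(\delta)/a_n\to\infty$ along the subsequence, and (3) shows that $(r-\frac1nq^\star_{\varepsilon_n}(n))/a_n$ is unbounded. ∎

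## V. Quantum state splitting

### A. Second-order expansion

Now let $\sigma=\rho_{ABR}$, and let $X\subseteq AB$ be the support of $\rho_{AB}$. The Koashi–Imoto decomposition (Lemma A.4) reads
$$
X=\bigoplus_jX_j\otimes N_j,\qquad\rho=\bigoplus_jp_j\,\rho^j_{X_jR}\otimes\pi_j .
$$
Let $\mathcal P$ be the channel on $X$ that measures $j$ and replaces the state of $N_j$ by $\pi_j$.

Choose $Z=\bigoplus_j\bar X_j\otimes\bar N_j$ and $|\psi\rangle=\sum_j\sqrt{p_j}\,|\psi_j\rangle_{X_j\bar X_j}|\pi_j\rangle_{N_j\bar N_j}$, where $|\psi_j\rangle$ and $|\pi_j\rangle$ purify $\rho^j_{X_j}$ and $\pi_j$. Let $\bar\pi_j$ be the marginal on $\bar N_j$, and let $\bar{\mathcal P}$ be the analogue of $\mathcal P$ on $Z$. Put
$$
\omega_0=\mathcal P(\psi)=\bar{\mathcal P}(\psi)=\bigoplus_jp_j\,\psi_j\otimes\pi_j\otimes\bar\pi_j .
$$

We need the following objects.

- $\Pi=\bigoplus_j\psi_j\otimes I_{N_j\bar N_j}$ is the support projector of $\omega_0$ in $ABZ$.
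- $\Gamma=-\log(\omega_0)_{BZ}$.
- $\Omega=\mathcal R^\dagger(\rho^\perp)$, where $\rho^\perp$ projects onto the kernel of $\rho_{ABR}$. Note that $\Omega\succeq0$ and $\Omega\Pi=0$.
- $\|Y\|_\rho^2=\frac12\sum_{i,k}|\langle i|Y|k\rangle|^2/(\lambda_i+\lambda_k)$, summed over the eigenvectors of $\rho_{ABR}$ with eigenvalues $\lambda_i,\lambda_k>0$.
- $\mathbb D$ is the space of Hermitian $D$ on $ABZ$ with $\Pi^\perp D\Pi^\perp=0$, $\Omega D=0$, $\mathcal R(D)=0$ and $D_Z=0$.

Define $\kappa=\frac12\sup\operatorname{Tr}\Gamma D$, where the supremum is over $D\in\mathbb D$ and Hermitian $E$ subject to
$$
\begin{gathered}
E_Z=0,\qquad\operatorname{Tr}\Omega E=0,\qquad\Pi^\perp(E-D\omega_0^{-1}D)\Pi^\perp\succeq0,\\
\|\mathcal R(E)\|_\rho^2+\operatorname{Tr}\Omega E\omega_0^{-1}E\le1 .
\end{gathered}\tag{8}
$$
Taking Schur complements turns this into a semidefinite program.

**Theorem V.1 (State splitting).** For every $\rho_{ABR}$ we have $r=\frac12I(Z:B)_{\omega_0}$ and $\kappa<\infty$. For fixed $\varepsilon\in(0,1)$, and for $\varepsilon_n=1-e^{-na_n^2}$ with $\{a_n\}$ moderate,
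$$
q^\star_\varepsilon(n)=nr-\kappa\Big(\log\frac1{1-\varepsilon^2}\Big)^{1/4}n^{3/4}+o(n^{3/4}),\qquad\frac1nq^\star_{\varepsilon_n}(n)=r-\kappa\sqrt{a_n}+o(\sqrt{a_n}).
$$
Moreover, $\kappa=0$ if and only if $\operatorname{Tr}\Gamma D=0$ for all $D\in\mathbb D$. In that case $q^\star_\varepsilon(n)=nr+O(\sqrt n\log n)$.

### B. Technical tool

The exponent $3/4$ comes from the following stability property.

**Lemma V.2 (Linear rigidity).** Every $\omega\in\mathcal C_\delta$ satisfies $\operatorname{Tr}\Pi^\perp\omega=O(\delta)$.

**Proof.** Write $\omega=\mathcal M(\psi)$. The output lies outside $X$ with probability at most $\delta^2$. Mapping that part back into $X$ changes $\omega$ by $O(\delta)$ and does not increase the error. So we may assume that $\mathcal M$ is a channel on $X$.

We claim that all channels of the form $\mathcal M'=\mathcal P\mathcal M\mathcal P$ satisfy
$$
\|\mathcal M'-\mathcal P\|\le C\|\mathcal M'(\rho)-\rho\|_1 . \tag{9}
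$$
If not, there is a sequence with $t_k=\|\mathcal M'_k-\mathcal P\|>0$ for which $\mathcal L_k=(\mathcal M'_k-\mathcal P)/t_k$ converges to a map $\mathcal L=\mathcal P\mathcal L\mathcal P\ne0$ with $\mathcal L(\rho)=0$.

For $u\ge0$, the map $e^{u\mathcal L_k}\mathcal P=e^{-u/t_k}e^{u\mathcal M_k'/t_k}\mathcal P$ is a channel. Its limit $e^{u\mathcal L}\mathcal P$ is then a channel that fixes $\rho$. Lemma A.4 gives $e^{u\mathcal L}\mathcal P=\mathcal Pe^{u\mathcal L}\mathcal P=\mathcal P$ for all $u\ge0$. Hence $\mathcal L=0$, a contradiction.

By (9), $(\mathcal P\otimes\bar{\mathcal P})(\omega)=\mathcal M'(\psi)=\omega_0+O(\delta)$. The lemma follows because the adjoint of $\mathcal P\otimes\bar{\mathcal P}$ fixes $\Pi$. ∎

If the identity is the only channel on $X$ that fixes $\rho$, then (9) and Fannes' inequality give $g(\delta)=O(\delta\log\frac1\delta)$. This includes the pure states of [1], so the $n^{3/4}$ term cannot appear there.

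### C. Proof of Theorem V.1

*Two expansions.* Suppose that a state $\omega=\omega_0+\Delta$ has $\Delta=O(\sqrt\delta)$ and $\operatorname{Tr}\Pi^\perp\omega=O(\delta)$. The small eigenvalues of $\omega_{BZ}$ then have total weight $O(\delta)$. Expanding the contribution of the large ones to first order gives
$$
S(\omega_{BZ})-S((\omega_0)_{BZ})=\operatorname{Tr}\Gamma\Delta+O\big(\delta\log\tfrac1\delta\big). \tag{10}
$$
If $\mathcal R(\Delta)=O(\delta)$ and $\operatorname{Tr}\Omega\omega=O(\delta^2)$, then expanding $\operatorname{Tr}(\rho^2+\sqrt\rho\,\mathcal R(\Delta)\sqrt\rho)^{1/2}$ on the support of $\rho$ gives
$$
P(\mathcal R(\omega),\rho)^2=\operatorname{Tr}\Omega\omega+\|\mathcal R(\Delta)\|_\rho^2+O(\delta^3). \tag{11}
$$

*Upper bound on $g$.* Let $\omega=\mathcal M(\psi)$ attain $s(\delta)$. Replacing it by $\mathcal M\mathcal P(\psi)=\bar{\mathcal P}(\omega)$ leaves $\mathcal R(\omega)$, $\omega_B$ and $\omega_Z$ unchanged, and does not increase $I(Z:B)$. So we may assume that $\omega=\bar{\mathcal P}(\omega)$.

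Put $\Delta=\omega-\omega_0$. Lemma V.2 and positivity give $\Pi^\perp\Delta\Pi^\perp=O(\delta)$ and $\Pi^\perp\Delta\Pi=O(\sqrt\delta)$. The remaining block has the form $\Pi\Delta\Pi=\bigoplus_j\psi_j\otimes\Delta_j\otimes\bar\pi_j$, with $\Delta_j$ acting on $N_j$. The channel $\mathcal R$ maps it to $\bigoplus_j\rho^j\otimes\Delta_j$, which has the same trace norm. Since $\mathcal R(\Delta)=O(\delta)$, we conclude that $\Delta=O(\sqrt\delta)$. For $\delta=0$, this shows that $\omega_0$ attains $s(0)$ and identifies $r$.

Next, $\operatorname{Tr}\Omega\omega\le\delta^2$ implies $\Omega\Delta=O(\delta)$. So $\Delta$ satisfies all the linear conditions defining $\mathbb D$ up to $O(\delta)$. Projecting onto $\mathbb D$, we obtain
$$
\Delta=\sqrt\delta\,D_\delta+\delta E_\delta,\qquad D_\delta\in\mathbb D,\qquad D_\delta,E_\delta=O(1).
$$
By (10),
$$
g(\delta)=\tfrac12\sqrt\delta\,\operatorname{Tr}\Gamma D_\delta+O\big(\delta\log\tfrac1\delta\big). \tag{12}
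$$

Let $(D,E)$ be a limit point of $(D_\delta,E_\delta)$ as $\delta\to0$. The first two conditions in (8) hold because $\Delta_Z=0$ and $0\le\operatorname{Tr}\Omega E_\delta\le\delta$. Positivity of $\omega$ gives
$$
\Pi^\perp\omega\Pi^\perp\succeq\Pi^\perp\Delta\,(\Pi\omega\Pi)^{-1}\Delta\,\Pi^\perp .
$$
Dividing by $\delta$ and passing to the limit yields the third condition. Taking the trace against $\Omega$ instead yields
$$
\operatorname{Tr}\Omega\omega\ge\delta^2\operatorname{Tr}\Omega E_\delta(\Pi\omega\Pi)^{-1}E_\delta ,
$$
and (11) then gives the fourth. Thus $g(\delta)=O(\sqrt\delta)$ and $\limsup_{\delta\to0}g(\delta)/\sqrt\delta\le\kappa$.

*Lower bound on $g$.* Let $(D,E)$ be feasible, and let $\Pi_1\succeq\Pi$ project onto $\ker\Omega$. From $\Pi^\perp E\Pi^\perp\succeq0$ and $\operatorname{Tr}\Omega E=0$ we get $\Pi_1^\perp E\Pi^\perp=0$. Hence
$$
E=\Pi_1E\Pi_1+W\omega_0+\omega_0W^\dagger,\qquad W=\Pi_1^\perp E\omega_0^{-1}.
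$$
The operator
$$
\omega'=\omega_0+\sqrt\delta\,D+\delta\,\Pi_1E\Pi_1+\delta^{5/4}\Pi_1
$$
is supported in $\ker\Omega$. By (8), its Schur complement on $\Pi_1-\Pi$ is at least $\delta^{5/4}-O(\delta^{3/2})$. So $\omega'\succeq0$ for small $\delta$.

The operator $(I+\delta W)\omega'(I+\delta W)^\dagger$ has $Z$-marginal $\psi_Z+o(\delta)$. A further conjugation by an operator $I+o(\delta)$ on $Z$ therefore produces $\omega\in\mathcal C$ with
$$
\omega=\omega_0+\sqrt\delta\,D+\delta E+o(\delta),\qquad\operatorname{Tr}\Omega\omega=\delta^2\operatorname{Tr}\Omega E\omega_0^{-1}E+o(\delta^2).
$$
The second equation uses $\Omega\omega'=0$. By (11), the error of $\omega$ is at most $\delta+o(\delta)$. By (10), $\liminf_{\delta\to0}g(\delta)/\sqrt\delta\ge\frac12\operatorname{Tr}\Gamma D$.

We have shown that $g(\delta)=\kappa\sqrt\delta+o(\sqrt\delta)$ with $\kappa<\infty$. Both expansions now follow from Theorem III.2.

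*The criterion.* For $D\in\mathbb D$, put
$$
E=D\omega_0^{-1}D-T\omega_0-\omega_0T^\dagger,\qquad T=\tfrac12(D\omega_0^{-1}D)_Z\,\psi_Z^{-1}.
$$
Then $(uD,u^2E)$ satisfies (8) for all sufficiently small real $u$. So $\kappa=0$ exactly when $\operatorname{Tr}\Gamma D$ vanishes on $\mathbb D$. In that case (12) gives $g(\delta)=O(\delta\log\frac1\delta)$, and (3) completes the proof. ∎

### D. Example: a coin and a qubit

**Proposition V.3.** With $\varphi_m$ and $V$ as in Section I, let
$$
\rho_{ABR}=\tfrac14\sum_{j,m\in\{0,1\}}|j\rangle\langle j|\otimes V^j\varphi_mV^{-j}\otimes|m\rangle\langle m| .
$$
Write $H(x)=h\big(\frac{1+\sqrt x}2\big)$. Then (1) holds with
$$
r=\tfrac12\big(H(\tfrac12)+H(\tfrac38)-H(\tfrac58)\big),\qquad\kappa=-\tfrac12H'(\tfrac58)=\frac{\operatorname{artanh}\sqrt{5/8}}{\sqrt{10}} .
$$

**Proof.** Alice can convert between her two qubits and the single qubit $\varphi_m$ by local channels. We may therefore take the latter as the source, with $|\psi\rangle=2^{-1/2}\sum_m|\varphi_m\rangle|m\rangle_Z$. Then $S(\rho_X)=H(\frac12)$ and $S(\sigma_B)=H(\frac38)$.

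A Stinespring isometry is specified by two unit vectors $\Phi_m$, the images of the $\varphi_m$, with $\langle\Phi_0|\Phi_1\rangle=2^{-1/2}$. Write
$$
|\Phi_m\rangle=\sum_j|j\rangle_A\otimes V^j\big(|\varphi_m\rangle|e_{mj}\rangle+|\varphi_m^\perp\rangle|e'_{mj}\rangle\big),
$$
with unnormalized environment vectors. Put $\alpha_m^2=\sum_j\|e'_{mj}\|^2$ and $\mu_j=\langle e_{0j}|e_{1j}\rangle$.

In $\mathcal C_\delta$ we have $\alpha_0^2+\alpha_1^2\le2\delta^2$ and $\|e_{mj}\|^2=\frac12+O(\delta)$. The bases $\{\varphi_0,\varphi_0^\perp\}$ and $\{\varphi_1,\varphi_1^\perp\}$ are mutually unbiased, so the overlap condition gives
$$
|1-\mu_0-\mu_1|\le\alpha_0+\alpha_1+\alpha_0\alpha_1\le2\delta+\delta^2 .
$$
Also $|\mu_0|+|\mu_1|\le1$ and $|\mu_j|\le\frac12+O(\delta)$. It follows that $\operatorname{Re}\mu_j=\frac12+O(\delta)$ and
$$
\sum_j(\operatorname{Im}\mu_j)^2=\sum_j(|\mu_j|-\operatorname{Re}\mu_j)(|\mu_j|+\operatorname{Re}\mu_j)\le2\delta+O(\delta^2).
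$$
With $y=\frac12\operatorname{Im}(\mu_0-\mu_1)$, we get $y^2\le\delta+O(\delta^2)$ and $\mu_j=\frac12e^{2i(-1)^jy}+O(\delta)$.

Up to $O(\delta)$, the state $\omega_{BZ}$ is thus the equal mixture of the two vectors
$$
2^{-1/2}\,V^j\big(|\varphi_0\rangle|0\rangle+e^{2i(-1)^jy}|\varphi_1\rangle|1\rangle\big),\qquad j=0,1 .
$$
Their squared overlap is $\frac14(\frac32+\cos4y+\sin4y)=\frac58+y+O(y^2)$. By Fannes' inequality,
$$
S(\omega_{BZ})=H(\tfrac58)+H'(\tfrac58)\,y+O\big(\delta\log\tfrac1\delta\big).
$$

The value $y=-\sqrt\delta+O(\delta)$ is attainable. Rotate $\varphi_0$ and $\varphi_1$ towards each other by the angle $\arcsin\delta$ each, obtaining $\varphi'_0$ and $\varphi'_1$, and take
$$
|\Phi_m\rangle=2^{-1/2}\sum_je^{2i(-1)^jym}\,|j\rangle_A\otimes V^j|\varphi'_m\rangle\otimes|j\rangle .
$$
The error is $\delta$. The overlap condition reads $\cos(2y)\cos(\frac\pi4-2\arcsin\delta)=2^{-1/2}$, which has the required solution $y$.

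Hence $g(\delta)=\kappa\sqrt\delta+O(\delta\log\frac1\delta)$. Theorem III.2 with $t=n^{-1/2}$ gives (1). ∎

## VI. Conclusion

With a mixed reference, every second-order term above $\sqrt n$ in entanglement-assisted simulation is determined by the sensitivity of a single-copy maximum entropy problem. Its exponent is rational, and all rational exponents in $(\frac12,1)$ occur. For state splitting, the only exponent above $\frac12$ is $\frac34$.

Several questions remain. We have not found the coefficient of $\sqrt n$ in case 1 of Theorem IV.1, nor the coefficient of $a_n$ in the low-error strictly moderate regime. We do not know which logarithmic powers $\nu$ occur. It is also open whether restricting the entanglement, or giving the receiver side information, changes the set of exponents.

## Appendix: Technical lemmas

**Lemma A.1 (Multiplicativity [10]).** For $p\ge1$ and $J\succeq0$ on $BZ$, let
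$$
N_p(J)=\sup_{\tau\in\mathcal S(B)}\|\tau^{1/(2p)}J\,\tau^{1/(2p)}\|_p .
$$
This is the completely bounded $1\to p$ norm of the map $B\to Z$ with Choi operator $J$. It satisfies $N_p(J^{\otimes n})=N_p(J)^n$.

**Lemma A.2 (Uniform i.i.d. state splitting).** Let $\omega\in\mathcal C$, and let $\eta\in(0,1)$ satisfy $\log(2/\eta)\le n$. Suppose Alice holds all of a purification of $\omega^{\otimes n}$ except $Z^n$. Then she can transfer $B^n$ with error $\eta$ at cost at most $\frac n2I(Z:B)_\omega+C\sqrt{n\log(2/\eta)}$. The constant $C$ does not depend on $\omega$, $n$ or $\eta$.

**Proof.** Put $\zeta=\omega_B\otimes\psi_Z$. The one-shot bounds of [18, 19], in the form of [1, Theorem III.3 and the proof of Proposition III.11], give the cost
$$
\tfrac12D_{\max}^{\eta/8}(\omega_{BZ}^{\otimes n}\|\zeta^{\otimes n})+O\big(\log\tfrac2\eta\big).
$$
For $0<u\le\frac12$, the smooth max-relative entropy here is at most $nD_{1+u}(\omega_{BZ}\|\zeta)+O(\frac1u\log\frac2\eta)$, where $D_{1+u}$ is the Petz Rényi relative entropy [20, Chapter 6].

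The function $uD_{1+u}$ is the cumulant generating function of the Nussbaum–Szkoła log-likelihood ratio $\Lambda$. We have $\mathbb Ee^{-\Lambda}\le1$ and $\mathbb Ee^{\Lambda}\le e^{D_{\max}(\omega_{BZ}\|\zeta)}\le|Z|\,\|\psi_Z^{-1}\|$. Its second derivative on $[0,\frac12]$ is therefore bounded uniformly in $\omega$, and $D_{1+u}\le I(Z:B)_\omega+Cu$. Choose $u=\frac12\sqrt{\log(2/\eta)/n}$. ∎

A function is *definable in $\mathbb R_{\rm an}$* if its graph is given by a first-order formula over the reals involving polynomials and analytic functions restricted to compact balls inside their domains. Definability in $\mathbb R_{\exp}$ is defined in the same way, using polynomials and the exponential function. Both classes are closed under maxima over definable sets and under pointwise limits of definable families.

**Lemma A.3 (Definable functions [14, 15]).**

1. A positive function of one variable definable in $\mathbb R_{\rm an}$ is asymptotic to a positive multiple of a rational power, both at $0^+$ and at $\infty$. In a definable family of such functions, only finitely many exponents occur.
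2. A function of one variable definable in $\mathbb R_{\exp}$ is monotone on some interval $(0,\delta_0)$.

**Lemma A.4 (Koashi–Imoto decomposition [5, 21]; see also [6, Theorem 1]).** Let $\rho_{XR}$ be a state with $\rho_X\succ0$. There is a decomposition $X=\bigoplus_jX_j\otimes N_j$ with $\rho=\bigoplus_jp_j\,\rho^j_{X_jR}\otimes\pi_j$ such that every channel $\mathcal T$ on $X$ with $\mathcal T(\rho)=\rho$ has all its Kraus operators in $\bigoplus_jI_{X_j}\otimes\mathcal L(N_j)$, where $\mathcal L(N_j)$ denotes the operators on $N_j$. In particular, $\mathcal P\mathcal T=\mathcal P$.
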